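# Maintaining minimum and maximum traveling salesman's tours in directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully dynamic traveling salesman problem (TSP). Nodes are inserted and deleted, at most $n$ are present at a time, and a good tour must be kept while changing few of its edges. For minimum TSP with asymmetric distances satisfying the triangle inequality, we determine the trade-off between the two goals. For every fixed real $c\ge1$, if running time is unrestricted, keeping a $c$-approximate tour takes $\Theta(n^{1/\lfloor c\rfloor})$ amortized edge changes per update. The lower bound holds even if the updates are known in advance. With $r$ changes per update, $\log^3 n\le r\le n$, the best ratio is $\Theta(\log n/\log r)$, and a deterministic polynomial-time algorithm attains it. For maximum TSP with arbitrary nonnegative weights, any static $\alpha$-approximation algorithm yields ratio $\alpha-\varepsilon$ with $2^{O(1/\varepsilon)}\log n$ amortized changes. Its reoptimization under a fixed number of node updates admits a polynomial-time approximation scheme.

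## 1 Introduction

The static approximability of TSP is known up to constant factors. The minimization version has constant-ratio algorithms under the triangle inequality, whether distances are symmetric [8] or not [17, 18]. The maximization version has them for all nonnegative weights. Much less is known when the set of cities changes over time.

In *reoptimization*, an optimum tour is given and a few nodes are added or removed [1]. Ausiello, Escoffier, Monnot and Paschos [2] obtained ratio $4/3$ for one insertion in symmetric metric MinTSP. For MaxTSP they obtained an approximation scheme for insertions in the metric case. With general weights they obtained asymptotic ratio $4/5$ for one insertion, and ratio $1/2$ for one deletion. They also observed an asymmetry: in metric MaxTSP a local repair is almost optimum, whereas in MinTSP nearly all edges may have to be replaced. They closed by asking how good a tour can be maintained along an unbounded sequence of insertions and deletions.

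We address this question, measuring the effort of an algorithm by its *recourse*, the number of tour edges that it changes per update. This measure goes back to Imase and Waxman [13]. For symmetric distances, constant recourse is enough for a constant ratio in several settings. Megow, Skutella, Verschae and Wiese [15] maintain a $(2+\varepsilon)$-approximate tour under insertions with constant amortized recourse. For Steiner trees, Gu, Gupta and Kumar [10] obtain constant worst-case recourse under insertions, and Gupta and Kumar [11] allow deletions. The tour algorithm of [15] doubles a tree, which is of no use for asymmetric distances. Recourse has recently been studied for directed Steiner problems [19], but we know of no earlier bounds for asymmetric tours.

Our main result settles the asymmetric minimization problem, MinATSP. With at most $n$ nodes present and unrestricted running time,

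> for every fixed $c\ge 1$, the least amortized recourse with which ratio $c$ can be maintained is $\Theta(n^{1/\lfloor c\rfloor})$.

Thus every ratio below 2 needs linear recourse, and every ratio in $[2,3)$ needs recourse $\Theta(\sqrt n)$. No constant ratio is possible with recourse $n^{o(1)}$, although the static problem has one. The lower bound holds for randomized algorithms and for algorithms that know the future. A version for worst-case recourse and online algorithms uses insertions only. Up to a constant factor in the ratio, the trade-off is attained in polynomial time with worst-case recourse.

For MaxTSP, directed or not and with arbitrary nonnegative weights, the picture is the opposite. Logarithmic amortized recourse preserves the ratio of any static algorithm up to any fixed $\varepsilon>0$. The same argument improves the ratios $4/5$ and $1/2$ of [2] to $1-\varepsilon$.

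The closest lower bound we know is that of Bhore, Filtser and Tóth [5]. They use several scales to show ratio $\Omega(\log n/(r\log r))$ for perfect matching on a line with recourse $r$; see also [4]. Our algorithms use periodic rebuilding as in [3, 16]. Cutting weights into classes is standard for dynamic matching [12], and guessing a bounded part of the new optimum is standard in reoptimization [7].

Section 2 gives the definitions. Section 3 treats minimization and Section 4 treats maximization. Section 5 lists what remains open.

## 2 Preliminaries

We first define the problems, and then the tools shared by our algorithms.

**Definition 1 (Dynamic MinATSP, Dynamic MaxTSP).** *The graph is initially empty. An update either inserts a new node, with the weights $d\geq 0$ of its edges to and from the present nodes, or deletes a node. At most $n\ge2$ nodes are present at any time, and $n$ is known. After each update the algorithm outputs a tour on the set $P$ of present nodes.*

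- *In MinATSP the graph is directed, $d(u,z)\le d(u,v)+d(v,z)$ for all distinct nodes, and the tour should be short.*
- *In MaxTSP the graph is directed or undirected, the weights are arbitrary, and the tour should be long.*

We write $opt(P)$ for the optimum value, which is 0 if $|P|\le1$. In MinATSP, restricting a tour to a subset of its nodes does not lengthen it. Hence $opt$ is monotone under inclusion.

**Definition 2 (Ratio, recourse).** *Let $T_t$ be the edge set of the tour after update $t$. An algorithm has ratio $c$ if every $T_t$ is $c$-approximate. It has worst-case recourse $r$ if $|T_t\triangle T_{t-1}|\le r$ for all $t$. It has amortized recourse $r$ if $\sum_{s\le t}|T_s\triangle T_{s-1}|\le rt$ for all $t$. For randomized algorithms, these quantities are replaced by their expectations on a fixed update sequence.*

**Definition 3 (Levels).** *Let $K\ge2$ and $L\ge1$ be integers with $K^L\ge n$, and put $k_j=K^{L-j}$ for $0\le j\le L$. For $j\geq1$, level $j$ is* rebuilt *after every update whose number is a multiple of $k_j$. Levels rebuilt at the same time are treated in increasing order of $j$. We denote by $P_j$ the node set at the latest rebuilding of level $j$, initially empty.*

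Note that $|P_j\triangle P|<k_j$, and that rebuilding a level entails rebuilding all levels of larger index.

The remaining notions concern MinATSP only.

**Definition 4 (Selector).** *Given a node set $R$ and an integer $k\ge0$, a $(\beta,\sigma)$-selector returns a set $S\subseteq R$ with $|R\setminus S|\le\sigma k$, and a tour on $S$ of length at most*
$$\beta\cdot\min\{opt(R\setminus D): D\subseteq R,\ |D|\le k\}.$$

Exhaustive search is a $(1,1)$-selector. As long as at most $k$ nodes of $R$ have been deleted, the selected tour has length at most $\beta\, opt(P)$, by monotonicity. The same holds for its restriction to any subset.

**Definition 5 (Assembly rule).** *Let $P$ be partitioned into a* pool *$Z$ and at most $p$* groups*, each group having its own tour, called its* cycle*. Choose a representative in each nonempty group. Call the selector with $k=0$ on $Z$ together with the representatives. In the resulting tour, replace each representative by its whole group, listed along its cycle from the representative.*

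**Lemma 1.** *If every cycle has length at most $\beta\,opt(P)$, the assembled tour has length at most $(p+1)\beta\,opt(P)$. It differs from the union of the cycles in $O(|Z|+p)$ edges.*

*Proof.* The edge leaving the last node of a group is no longer than the detour through its representative. So the length is at most that of the $p$ cycles plus that of the selected tour. One edge of each cycle is dropped, and at most $|Z|+p$ other edges are used. □

## 3 Maintaining minimum TSP under node insertions and deletions

We first obtain ratio $L$ with amortized recourse $O(Ln^{1/L})$ by keeping $L$ separate tours. We then show that this simple strategy is optimum. Finally, we make it run in polynomial time and with worst-case recourse.

### 3.1 The upper bound

**Theorem 1.** *Given a $(\beta,\sigma)$-selector with $\sigma\in\{1,2\}$ and an integer $L\ge1$, Dynamic MinATSP has a deterministic algorithm with ratio $\beta L$ and amortized recourse $O(Ln^{1/L})$.*

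*Proof.* Take $K=\lceil n^{1/L}\rceil$. Each level $j<L$ holds a set $S_j$ with a tour. To rebuild it, call the selector on $R_j=P_j\setminus(S_1\cup\dots\cup S_{j-1})$ with $k=k_j$.

The groups are the sets $S_j\cap P$, with the restricted tours as cycles. The other present nodes form the pool. After every update we apply the assembly rule. Fewer than $k_j$ nodes of $R_j$ have been deleted since level $j$ was rebuilt, so Lemma 1 gives ratio $\beta L$.

A present node outside $S_1\cup\dots\cup S_j$ was either omitted at the latest rebuilding of level $j$ or inserted since. There are at most $3k_j$ such nodes. Together with $|R_1|\le n\le k_0$, this gives $|R_j|\le3k_{j-1}$ for all $j<L$, and $|Z|\le3K$.

Level $j$ thus changes $O(k_{j-1})$ edges once every $k_j$ updates, which is $O(K)$ per update. A deletion changes $O(1)$ edges of a cycle, and the assembly accounts for $O(K+L)$ more. The total is $O(LK)$. □

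### 3.2 The lower bound

The nodes of our instances are subintervals of $[0,1]$, entered at the left end and left at the right end. Moving right is free. Moving left is expensive, but never costs more than 1, the price of a new sweep from left to right.

There are $L$ rows of intervals, at widely separated scales, and each covers a small part of $[0,1]$. An optimum tour serves almost all rows with the same sweeps. To do so it must arrange the fine rows according to the positions of the coarse rows. The coarse rows have few nodes, so they can move too often for a tour with small recourse to follow.

**The instances.** Fix integers $L\ge2$, $w\ge1$, $M\ge2$, $q\ge1$, and a multiple $K$ of $M$. Each node $v$ is an interval $[v^-,v^+]\subseteq[0,1]$, and different nodes may be copies of the same interval. For $u\ne v$ put
$$d(u,v)=\min\{1,\ M\cdot\max\{0,\ u^+-v^-\}\}.$$
The function $y\mapsto\min\{1,M\max\{0,y\}\}$ is nondecreasing and subadditive. Moreover $u^+-z^-\le(u^+-v^-)+(v^+-z^-)$. Hence $d$ satisfies the triangle inequality.

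For $1\le j\le L$ let $\lambda_j=K^{j-L}$. Cut $[0,1]$ into *$j$-blocks* of length $\lambda_j$, and each $j$-block into $M$ equal *$j$-cells*. *Row $j$ in position $p\in\{1,\dots,M\}$* consists of $w$ copies of the $p$-th cell of every $j$-block. It has $w/\lambda_j$ nodes.

A *configuration* consists of the $L$ rows, each in some position. It has at most $2wK^{L-1}$ nodes. Let $C_j$ be the union of the cells used by row $j$. For $i<j$, every $j$-cell is a union of $i$-blocks, because $M$ divides $K$. Writing $|\cdot|$ for length, we get
$$|C_j|=1/M,\qquad |C_i\cap C_j|=1/M^2\quad(i\ne j).\tag{1}$$

**Lemma 2.** *Every configuration has a tour of length at most $w+1+wL^2/(2M)$.*

*Proof.* Consider the used cells that are not contained in a used cell of a coarser row. Their interiors are disjoint. Visiting them from left to right, once for each copy, gives $w$ paths of length 0.

Visit all remaining nodes by one more path, in nondecreasing order of left ends. An edge of this path leaving $u$ costs at most $M(u^+-u^-)$. The remaining intervals have total length at most $w\sum_{i<j}|C_i\cap C_j|\le wL^2/(2M^2)$. So this path costs at most $wL^2/(2M)$.

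Joining the at most $w+1$ paths into a tour costs at most $w+1$. □

We now bound the length of an arbitrary tour from below. Let $\Phi_j(y)=M\,|C_j\cap[0,y]|$. This function increases from 0 to 1 and depends on the position of row $j$ only. For an edge $e=(u,v)$, define
$$x(e)=v^--u^+,\qquad \varphi_j(e)=\Phi_j(v^-)-\Phi_j(u^+),\qquad g_j(e)=\varphi_j(e)-x(e).$$
These quantities have three properties.

(a) $x(e)\ge-d(e)$ and $\varphi_j(e)\ge-d(e)$. Indeed, both $y\mapsto y$ and $\Phi_j$ are nondecreasing, have slope at most $M$, and take values in $[0,1]$.

(b) $|g_j(e)|\le\min\{\lambda_j,\ M|x(e)|\}$. Indeed, $\Phi_j(y)-y$ has period $\lambda_j$ and slopes $M-1$ and $-1$, and it rises by less than $\lambda_j$ in each period.

(c) For a fixed edge $e$, the average of $g_j(e)$ over the $M$ positions of row $j$ is 0. Indeed, the $M$ possible sets $C_j$ tile $[0,1]$, so the average of $\Phi_j(y)$ is $y$.

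For $j\ge2$ and any edge set $E$, let $s_j(E)$ be the sum of $g_j(e)$ over the edges $e\in E$ with $|x(e)|\le q\lambda_{j-1}$. Put $s_1(E)=0$. By (c), for fixed $E$ the average of $s_j(E)$ over the positions of row $j$ is 0. By (b), for any fixed position and $j\ge2$,
$$|s_j(E)-s_j(E')|\le Mq\lambda_{j-1}\,|E\triangle E'|.\tag{2}$$

**Lemma 3.** *Every tour $T$ on a configuration satisfies*
$$\Big(1+\frac{2L}{q}\Big)\,d(T)\ \ge\ wL+\sum_{j=2}^L s_j(T).$$

*Proof.* Along a closed tour, the increments of any function over the nodes and over the edges add up to zero. Apply this to $y\mapsto y$ and to $\Phi_j$, and use (1):
$$\sum_{e\in T}x(e)=-\frac{wL}{M},\qquad \sum_{e\in T}\varphi_j(e)=-wM\sum_{i=1}^L|C_i\cap C_j|=-w-\frac{w(L-1)}{M}.$$
Subtracting gives
$$\sum_{e\in T}g_j(e)=-w+\frac wM.\tag{3}$$

By (a), the negative values $x(e)$ have total absolute value at most $d(T)$. The sum of all $x(e)$ is negative, so $\sum_{e\in T}|x(e)|\le2d(T)$. At most $2d(T)/(q\lambda_j)$ edges therefore have $|x(e)|>q\lambda_j$. By (b), their contribution to (3) has absolute value at most $2d(T)/q$.

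Partition $T$ into $T^1,\dots,T^L$, placing $e$ in $T^j$ for the least $j$ with $|x(e)|\le q\lambda_j$. This is possible because $\lambda_L=1$. The edges of $T^1\cup\dots\cup T^{j-1}$ contribute $s_j(T)$ to (3). Hence
$$-\sum_{e\in T^j}g_j(e)\ \ge\ w-\frac wM+s_j(T)-\frac{2d(T)}q.$$
Since $x=\varphi_j-g_j$, property (a) yields
$$\sum_{e\in T^j}x(e)\ \ge\ -d(T^j)+w-\frac wM+s_j(T)-\frac{2d(T)}q.$$
Sum over $j$. The left side becomes $-wL/M$, which cancels the same term on the right. The claim follows. □

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $L\ge2$ be an integer, $0<\varepsilon<1$, $r\ge1$, and $n\ge(ArL^6/\varepsilon^5)^{L-1}$. Then the following algorithms for Dynamic MinATSP have ratio at least $(1-\varepsilon)L$, even if they are randomized and have unrestricted running time:*

1. *every algorithm with amortized recourse $r$, even if it knows the update sequence in advance;*
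2. *every online algorithm with worst-case recourse $r$, even if all updates are insertions.*

*Proof.* Take
$$w=\lceil4/\varepsilon\rceil,\qquad M=\lceil2L^2/\varepsilon\rceil,\qquad q=\lceil8L/\varepsilon\rceil,$$
and let $K$ be the least multiple of $M$ with $K\ge8LM^2qr/\varepsilon$. Then $K=O(rL^6/\varepsilon^4)$, so $2wK^{L-1}\le n$ for a suitable $A$.

In each case we exhibit a distribution on configurations reached by the updates, such that the tour $T$ of the algorithm satisfies
$$\mathbb E\,s_j(T)\ \ge\ -2wLM^2qr/K\ \ge\ -\varepsilon w/4\qquad(2\le j\le L).\tag{4}$$
The expectation includes the random choices of the algorithm. This suffices. By Lemma 3, $\mathbb E\,d(T)\ge wL(1-\varepsilon/4)/(1+\varepsilon/4)$. By Lemma 2, every configuration has optimum at most $w(1+\varepsilon/2)$. So on some configuration the ratio is at least
$$L\,\frac{1-\varepsilon/4}{(1+\varepsilon/4)(1+\varepsilon/2)}>(1-\varepsilon)L.$$

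*Case 1.* Put $u_j=1/\lambda_j$, and let $N$ be any positive multiple of $Mu_1$. The sequence has rounds $\tau=0,\dots,N-1$. In round $\tau$, row $j$ is in position $1+(\lfloor\tau/u_j\rfloor\bmod M)$. To move a row, we delete its nodes and then insert the new ones. Let $T(\tau)$ be the tour once the configuration of round $\tau$ is complete, and let $T=T(\tau)$ for a uniformly random $\tau$.

Row $j$ has $wu_j$ nodes and is inserted $N/u_j$ times. So there are at most $2wLN$ updates, and at most $2wLNr$ edge changes in expectation.

Fix $j\ge2$ and cut the rounds into $N/(Mu_j)$ consecutive windows of $Mu_j$ rounds. Within a window, row $j$ takes every position equally often. Let $E$ be the first tour $T(\tau)$ of a window, and let $c$ be the number of changes between its first and last tours. The average of $s_j(E)$ over the rounds of the window is 0. By (2), the average of $s_j(T(\tau))$ over the window is at least $-Mq\lambda_{j-1}c$.

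The mean of $c$ over the windows is at most $2wLrMu_j$ in expectation. Since $\lambda_{j-1}u_j=1/K$, we obtain (4).

*Case 2.* Choose the positions independently and uniformly. Insert rows $1,\dots,L$ in this order, and let $T$ be the final tour.

Let $E$ be the tour just before the first node of row $j$ is inserted. It is independent of the position of row $j$, so $\mathbb E\,s_j(E)=0$. At most $2w/\lambda_j$ insertions follow. By (2), $\mathbb E\,s_j(T)\ge-2wMqr/K$, which implies (4). □

The zero distances are not essential. Adding a sufficiently small constant to all distances preserves the triangle inequality and the strict bound above.

**Corollary 1.** *For every fixed real $c\ge1$, and with unrestricted running time, the least amortized recourse with which Dynamic MinATSP has ratio $c$ is $\Theta(n^{1/\lfloor c\rfloor})$. This holds for deterministic, randomized and offline algorithms alike.*

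*Proof.* For the upper bound, use Theorem 1 with $L=\lfloor c\rfloor$ and exhaustive search. For the lower bound, use Theorem 2 with $L=\lfloor c\rfloor+1$ and a fixed $\varepsilon$ such that $(1-\varepsilon)L>c$. □

### 3.3 Polynomial time and worst-case recourse

A polynomial-time selector follows from threshold rounding, as used for prize-collecting TSP in [6]. We need two published results.

- *Splitting off* [9, 14]. In an Eulerian directed multigraph, any node $z$ can be isolated by repeatedly replacing two edges $(u,z),(z,v)$ by $(u,v)$, without decreasing the edge-connectivity between any two other nodes.
- *Rounding* [18]. Let $HK(S)$ be the least cost of a nonnegative circulation on $S$ that sends at least one unit out of every nonempty proper subset of $S$. For every fixed $\eta>0$, a tour on $S$ of length at most $(22+\eta)HK(S)$ can be found in polynomial time.

**Lemma 4.** *There is a polynomial-time $(45,2)$-selector.*

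*Proof.* If $|R|\le k$, return the empty set. Otherwise, for each root $\rho\in R$, minimize $\sum_e d(e)f_e$ over circulations $f\ge0$ on $R$ and vectors $y\in[0,1]^R$ subject to
$$y_\rho=1,\qquad \sum_{v\in R}(1-y_v)\le k,\qquad f(\delta^+(U))\ge y_v\quad(v\in U\subseteq R\setminus\{\rho\}).$$
Here $\delta^+(U)$ is the set of edges leaving $U$. The constraints can be separated by minimum cut computations, so the program is solvable in polynomial time.

Keep a rational optimum $(f,y)$ for the best root. If $|D|\le k$, a tour on $R\setminus D$ is feasible for any root outside $D$. So the cost of $f$ is at most the minimum in Definition 4.

Let $S=\{v:y_v\ge1/2\}$. Then $|R\setminus S|\le2k$. The circulation $2f$ sends at least one unit across every cut separating two nodes of $S$. Scale it to an Eulerian multigraph and split off the nodes outside $S$. By the triangle inequality the cost does not increase, so $HK(S)$ is at most twice the cost of $f$. Apply the rounding theorem with $\eta=1/2$. □

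Theorem 1 therefore gives ratio $45L$ in polynomial time. Spreading each rebuilding over time costs less than a further factor 2.

**Theorem 3.** *Given a $(\beta,\sigma)$-selector with $\sigma\in\{1,2\}$ and an integer $L\ge1$, Dynamic MinATSP has a deterministic algorithm with ratio $\beta(2L-1)$ and worst-case recourse $O(L^2n^{1/L})$.*

*Proof.* Take $K=\lceil n^{1/L}\rceil$. Every present node has a level in $\{1,\dots,L\}$. Level $L$ is the pool, and it receives the inserted nodes. Each level $j<L$ consists of two groups, *old* and *new*, and works in periods of $k_j$ updates.

At the start of a period, the new group is renamed old. Let $R$ be the set of nodes of level at least $j$, and call the selector on $R$ with $k=2k_j$, obtaining $S$. The new group starts empty. Its cycle will always be a restriction of the selected tour.

During the period, every node of $R$ is examined once. After each update we examine up to $\lceil|S|/k_j\rceil$ nodes of $S$ and up to four nodes of $R\setminus S$. If the examined node has been deleted or now has level below $j$, nothing happens. Otherwise, a node of $S$ moves to the new group, and a node of $R\setminus S$ moves to the pool if it is in the old group. After all levels have done their work, we apply the assembly rule.

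The old group is empty at the end of the period. So each selected tour is used for at most $2k_j$ updates, and Lemma 1 gives ratio $\beta(2L-1)$.

For the recourse, fix $j<L$ and let $Y$ be the set of nodes of level above $j$. Nodes enter $Y$ only by insertion or by a move to the pool, so at most $4L+1$ enter per update. A node of $S$ is outside $Y$ just after it is examined. Hence, at the end of a period, every node of $Y$ either lies in $R\setminus S$ or entered $Y$ during the period. It follows that $|Y|=O(Lk_j)$ at all times.

Thus $|R|=O(Lk_{j-1})$ at level $j$; for $j=1$ this holds because $n\le k_0$. Each level moves $O(LK)$ nodes per update, and the pool has $O(LK)$ nodes. A move changes $O(1)$ edges of the cycles. By Lemma 1 the tour changes in $O(L^2K)$ edges. □

**Corollary 2.** *For large $n$ and $\log^3n\le r\le n$, the best ratio for Dynamic MinATSP with recourse $r$ is $\Theta(\log n/\log r)$. The upper bound holds for a deterministic polynomial-time algorithm with worst-case recourse. The lower bound holds for randomized offline algorithms with amortized recourse.*

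*Proof.* Use Theorem 3 and Lemma 4 with $L=\lceil4\log n/\log r\rceil$. The recourse is $O(r^{1/4}\log^2n)=o(r)$.

For the lower bound, use Theorem 2 with $\varepsilon=1/2$ and $L=1+\lfloor\log n/\log(32Ar\log^6n)\rfloor$. The denominator is $O(\log r)$. If $L=1$, then $\log n/\log r=O(1)$ and there is nothing to prove. □

## 4 Maintaining maximum TSP under node insertions and deletions

We now turn to MaxTSP, with no triangle inequality. The key fact is that heavy and light edges can be optimized separately, provided the threshold between them is well chosen. We use it first for reoptimization and then for unbounded sequences.

A *linear forest* is a set of node-disjoint paths, directed if the graph is directed. It extends to a tour of at least the same weight. Let $h_P(m)$ be the largest $\theta$ such that $P$ contains $m$ node-disjoint edges of weight at least $\theta$, with $h_P(m)=0$ if $|P|<2m$. It is computable by a matching algorithm. Clearly
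$$h_{P'}(m-k)\ge h_P(m)\qquad\text{if }|P\triangle P'|\le k<m.\tag{5}$$

Given $P$ and integers $k\ge1$, $K\ge3$, choose $m$ with $2k<m\le2Kk$ minimizing $m\,h_P(m)$, and put $\theta=h_P(m)$. We call $(m,\theta)$ the *threshold* for $(P,k)$.

**Lemma 5.** *The following hold.*

1. $\sum_{i\ge1} h_P(i)\le2\,opt(P)$.
2. $m\theta\ln(K/2)\le\sum_{2k<i\le2Kk}h_P(i)$.
3. *If $|P\triangle P'|\le k$, every tour or linear forest on $P'$ has at most $3m$ edges heavier than $\theta$.*

*Proof.* (1) Let $y_1\ge y_2\ge\cdots$ be the weights of a greedy matching. Its edges of weight at least $h_P(i)$ form a maximal matching among all edges of weight at least $h_P(i)$. So $h_P(i)\le y_{\lceil i/2\rceil}$ whenever $h_P(i)>0$. Sum over $i$, and extend the matching to a tour.

(2) In the given range, $h_P(i)\ge m\theta/i$, and the sum of $1/i$ is at least $\ln(K/2)$.

(3) By (5), $h_{P'}(m+k)\le\theta$. Any $2(m+k)$ edges of a tour or linear forest contain $m+k$ node-disjoint edges. So fewer than $2(m+k)\le3m$ edges are heavier than $\theta$. □

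### 4.1 $k$ node updates

**Theorem 4.** *Fix $k\ge1$ and $\varepsilon>0$. Given an optimum MaxTSP tour $T$ on $P$ and a node set $P'$ with $|P\triangle P'|\le k$, a $(1-\varepsilon)$-approximate tour on $P'$ can be found in polynomial time.*

*Proof.* Take $K=\lceil2e^{52/\varepsilon}\rceil$ and the threshold $(m,\theta)$ for $(P',k)$. Call an edge *heavy* if its weight exceeds $\theta$, and *light* otherwise. Let $O$ be an optimum tour on $P'$. Both $T$ and $O$ have at most $3m$ heavy edges.

For $\{X,Y\}=\{T,O\}$, form a *hybrid* on the nodes of $X$ as follows. Take the heavy edges of $X$. Add the light edges of $Y$ whose ends are nodes of $X$ not touched by these heavy edges. If the added edges form a cycle, drop one. The result is $X$ itself or a linear forest, so it extends to a tour. At most $2(6m+k)+1\le13m$ light edges of $Y$ are lost.

Write $\ell(\cdot)$ for the total weight of the light edges. The hybrid with $X=T$ and the optimality of $T$ give $\ell(T)\ge\ell(O)-13m\theta$. The hybrid with $X=O$ therefore has weight at least $d(O)-26m\theta$. By Lemma 5, this is at least $(1-\varepsilon)opt(P')$.

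The latter hybrid depends only on $T$, $P'$ and the heavy edges of $O$. We try all sets of at most $3m\le6Kk$ heavy edges and keep the best tour obtained. □

### 4.2 Unbounded s**Theorem 5.** *Let $\mathcal A$ be an $\alpha$-approximation algorithm for directed (resp. undirected) MaxTSP with arbitrary nonnegative weights, and let $0<\varepsilon<1$. Then directed (resp. undirected) Dynamic MaxTSP has an algorithm with ratio $\alpha-\varepsilon$ and amortized recourse $2^{O(1/\varepsilon)}\log n$. Apart from $O(\log n)$ calls to $\mathcal A$ per update, it is deterministic and, for fixed $\varepsilon$, runs in polynomial time.*

*Proof.* We prove ratio $\alpha-2\varepsilon$, which suffices after halving $\varepsilon$. Use Definition 3 with $K=\lceil2e^{140/\varepsilon}\rceil$ and $L=\lceil\log n/\log K\rceil$.

*The algorithm.* When level $j<L$ is rebuilt, compute the threshold $(m_j,\theta_j)$ for $(P_j,k_j)$. Put $\theta_0=0$ and $\theta_L=\infty$. An edge has *class $j$* if
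$$\max_{i<j}\theta_i<d(e)\le\theta_j.$$
Every edge of positive weight has exactly one class.

When any level $j\le L$ is rebuilt, run $\mathcal A$ on $P_j$ with all weights outside class $j$ replaced by 0. Let $B_j$ consist of the class-$j$ edges of the resulting tour. If they form the whole tour, remove a lightest one.

Let $F$ consist, for all $j$, of those edges of $B_j$ whose ends are present and are not touched by any $B_i$ with $i>j$. The contributions of different levels are node-disjoint, so $F$ is a linear forest. If $|P|\ge1/\varepsilon$, we output a tour containing $F$, chosen as described below. Otherwise we output the tour of $\mathcal A$ on $P$. The latter case, and entering or leaving it, costs $O(1/\varepsilon)$ changes per update.

*The ratio.* By (5) and Lemma 5(2), for $j<L$,
$$m_j\theta_j\ln(K/2)\le\sum_{k_j<i\le2k_{j-1}}h_P(i).$$
Each integer $i$ lies in at most two of these ranges. Lemma 5(1) gives
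$$\sum_{j<L}m_j\theta_j\le\frac{4\,opt(P)}{\ln(K/2)}\le\frac{\varepsilon}{35}\,opt(P).\tag{6}$$
By Lemma 5(3), $|B_i|\le3m_{i-1}$ for $i\ge2$. Since $2k_i<m_i\le2k_{i-1}$ and $K\ge3$,
$$\sum_{i>j}|B_i|\le3(m_j+3k_j)\le8m_j.\tag{7}$$

Let $O_j$ be the set of class-$j$ edges of an optimum tour on $P$, and let $j<L$. Removing at most $2k_j+1\le m_j$ edges from $O_j$ leaves a linear forest on $P_j$. Allowing for the edge possibly removed from $B_j$, we get $d(B_j)\ge\alpha\,d(O_j)-2m_j\theta_j$.

By (7), at most $2(16m_j+k_j)\le33m_j$ edges of $B_j$ are missing from $F$. Each weighs at most $\theta_j$. Hence
$$d(B_j\cap F)\ge\alpha\,d(O_j)-35m_j\theta_j.$$
At level $L$ we have $P_L=P$ and $B_L\subseteq F$. Also $d(B_L)\ge(1-\varepsilon)\alpha\,d(O_L)$ when $|P|\ge1/\varepsilon$. Summing and using (6) gives $d(F)\ge(\alpha-2\varepsilon)opt(P)$.

*The recourse.* Consider an update at which $j$ is the first rebuilt level, and let $F,F'$ be the forests before and after it. The old and new sets $B_i$ with $i\ge j$ have $O(K^2k_j)$ edges in total. This follows from (7), together with $|B_1|\le n\le k_0$ when $j=1$. Every edge of $F\triangle F'$ touches one of these sets or the updated node. Degrees in $F$ and $F'$ are at most 2, so $|F\triangle F'|=O(K^2k_j)$.

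Let $T\supseteq F$ be the old tour. Let $X$ consist of the updated node and the ends of the edges of $F'\setminus F$. Take the union of $F'$ with the edges of $T$ that avoid $X$. At a node of $X$ this union has only edges of $F'$, and at any other node only edges of $T$. It therefore consists of disjoint paths and cycles, and it misses $O(|X|)$ edges of $T$.

Every cycle other than $T$ itself meets $X$, so there are $O(|X|)$ cycles. Remove from each an edge outside $F'$, and join the resulting $O(|X|)$ paths. This gives a tour containing $F'$ with $O(|X|)=O(K^2k_j)$ changes.

Level $j$ is rebuilt once every $k_j$ updates. The amortized recourse is thus $O(K^2L)=2^{O(1/\varepsilon)}\log n$. □

## 5 Conclusion

In directed graphs, the asymmetry between minimization and maximization observed in [2] becomes extreme under long update sequences. With logarithmic amortized recourse, MaxTSP keeps its static ratio up to any fixed $\varepsilon$. For MinATSP, ratio $c$ costs $\Theta(n^{1/\lfloor c\rfloor})$ changes per update even with unlimited computation.

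Several questions remain. Our exact result concerns amortized recourse and unrestricted running time. For fixed $L\geq2$ and worst-case recourse a large constant times $n^{1/L}$, we only place the best ratio between $L$ and $2L-1$. In polynomial time we lose a further constant factor. Our amortized lower bound uses deletions, so it leaves open amortized recourse for MinATSP under insertions alone. Finally, we do not know whether the factor $\log n$ in Theorem 5 is necessary.

## References

1. C. Archetti, L. Bertazzi, and M. G. Speranza. Reoptimizing the traveling salesman problem. *Networks*, 42(3):154–159, 2003.
2. G. Ausiello, B. Escoffier, J. Monnot, and V. Th. Paschos. Reoptimization of minimum and maximum traveling salesman's tours. Cahier du LAMSADE 233. Also *J. Discrete Algorithms*, 7(4):453–463, 2009.
3. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358, 1980.
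4. M. de Berg, U. Schmidt-Kraepelin, and A.-O. Stef. On the stability of minimum-weight perfect matching on the line. arXiv:2607.16137, 2026.
5. S. Bhore, A. Filtser, and C. D. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. In *SODA*, 2024. arXiv:2310.14078.
6. D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Math. Programming*, 59:413–420, 1993.
7. D. Bilò. New algorithms for Steiner tree reoptimization. In *ICALP*, 2018. arXiv:1804.10791.
8. N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie-Mellon University, 1976.
9. A. Frank. On connectivity properties of Eulerian digraphs. *Ann. Discrete Math.*, 41:179–194, 1989.
10. A. Gu, A. Gupta, and A. Kumar. The power of deferral: maintaining a constant-competitive Steiner tree online. *SIAM J. Comput.*, 45(1):1–28, 2016.
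11. A. Gupta and A. Kumar. Online Steiner tree with deletions. In *SODA*, 2014. arXiv:1312.7296.
12. M. Gupta and R. Peng. Fully dynamic $(1+\varepsilon)$-approximate matchings. In *FOCS*, 2013.
13. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4(3):369–384, 1991.
14. B. Jackson. Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *J. Graph Theory*, 12(3):429–436, 1988.
15. N. Megow, M. Skutella, J. Verschae, and A. Wiese. The power of recourse for online MST and TSP. *SIAM J. Comput.*, 45(3):859–880, 2016.
16. M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inform. Process. Lett.*, 12(4):168–173, 1981.
17. O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM*, 67(6), 2020.
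18. V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM J. Comput.*, 51(1):139–173, 2022.
19. Fully-dynamic directed Steiner tree and strongly connected Steiner subgraph. arXiv:2612.51158.
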